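# A Short Proof of the Approximation Guarantee for Private Feature-Distributed Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When several parties hold different features of the same individuals, they can fit a joint model privately by exchanging noisy random projections. Heinze-Deml, McWilliams and Meinshausen proposed this method under the name PrIDE and bounded its distance from the centralized $\ell_2$-penalized solution. We give a short proof of their bound. The noise is treated as extra coordinates of the vectors that the projection samples, so that one application of the matrix Chernoff inequality controls signal and noise together. The rest of the argument is deterministic. It yields explicit constants, needs no smoothness of the loss, and reduces the error attributed to the noise.

## 1. Introduction

Measurements on one person are often spread over institutions which may not pool them. A model fitted at a single institution misses the confounders stored elsewhere, so some information has to be exchanged. The PrIDE algorithm of Heinze-Deml et al. (2017), henceforth HMM, does this in one round. Every party compresses its features, adds enough Gaussian noise to ensure differential privacy, and broadcasts the result.

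The main theorem of HMM (their Theorem 2) bounds the resulting error in the coefficients. Its proof expands the error of the kernel matrix into four terms. It imports one lemma for concatenated projections and another for products of sub-Gaussian matrices, and it needs a further probabilistic argument to bound the noisy kernel from below. Most of this work comes from handling projection and noise separately. We handle them together.

**Summary of contributions.** After recalling the problem in §2 and the algorithm in §3, we establish the following in §4.

- §4.1 **The guarantee of HMM**, with explicit constants. Apart from elementary convex analysis, we quote only the matrix Chernoff inequality and the value of a binomial median.
- §4.2 **A sharper bound**, which is what the proof produces. Its noise term is smaller, and it holds on a single event for all convex losses and all penalties.

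Earlier work is credited in §5. The complete proof is in §A and §B.

## 2. Problem setting

Let $\mathbf X\in\mathbb R^{n\times p}$ have rows $\mathbf x_i^\top$, rank $r$ and smallest non-zero singular value $d_{\min}$. Given convex losses $f_i:\mathbb R\to\mathbb R$ and $\lambda>0$, the target is

$$
\boldsymbol\beta^*=\operatorname*{argmin}_{\mathbf b\in\mathbb R^p}\ \frac1n\sum_{i=1}^n f_i(\mathbf b^\top\mathbf x_i)+\frac\lambda2\|\mathbf b\|^2. \tag{1}
$$

The columns are divided among $K\ge2$ parties as $\mathbf X=[\mathbf X_1,\dots,\mathbf X_K]$, with $\tau=p/K$ columns in each block. Party $k$ wants the corresponding block $\boldsymbol\beta^*_k$. Unequal blocks would change only the notation, and we need no normalization of the columns.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order.

## 3. The PrIDE algorithm

Let $s\le\tau$ be the projection dimension, called $\tau_{subs}$ in HMM, and put $\tau_K=(K-1)s$. Let $h_1,\dots,h_\tau\in\{\pm1\}^\tau$ be the columns of a Hadamard matrix, so that $\sum_i h_ih_i^\top=\tau\mathbf I$. A subsampled randomized Hadamard transform (SRHT) is the $\tau\times s$ matrix with columns

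$$
s^{-1/2}\mathbf Dh_i,\qquad i\in T.
$$

Here $\mathbf D$ is a diagonal matrix of independent uniform signs, and $T$ is an independent uniform $s$-subset of $\{1,\dots,\tau\}$. Party $k$ proceeds as follows.

**Step 1.** Draw an SRHT $\boldsymbol\Pi_k$ and an independent $n\times s$ matrix $\mathbf W_k$ with i.i.d. $\mathcal N(0,\sigma_k^2)$ entries. Broadcast the *message* $\mathbf Z_k=\mathbf X_k\boldsymbol\Pi_k+\mathbf W_k$.

**Step 2.** Form $\bar{\mathbf X}_k=[\mathbf X_k,(\mathbf Z_l)_{l\ne k}]$ and compute

$$
\tilde{\boldsymbol\alpha}_k=\operatorname*{argmin}_{\boldsymbol\alpha\in\mathbb R^n}\ \sum_{i=1}^n f_i^*(\alpha_i)+\frac1{2n\lambda}\boldsymbol\alpha^\top\bar{\mathbf X}_k\bar{\mathbf X}_k^\top\boldsymbol\alpha, \tag{2}
$$

where $f_i^*$ is the convex conjugate of $f_i$.

**Step 3.** Return $\widehat{\boldsymbol\beta}_k=-\mathbf X_k^\top\tilde{\boldsymbol\alpha}_k/(n\lambda)$.

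The estimate $\widehat{\boldsymbol\beta}$ stacks these blocks. By Fenchel duality, $\boldsymbol\beta^*=-\mathbf X^\top\boldsymbol\alpha^*/(n\lambda)$, where $\boldsymbol\alpha^*$ solves (2) with $\mathbf X$ in place of $\bar{\mathbf X}_k$. The privacy requirement determines the $\sigma_k$. We allow arbitrary values and set $\sigma=\max_k\sigma_k$.

## 4. Analysis

### 4.1 Approximation error of PrIDE

The statement in HMM involves absolute constants $C$ and $\xi$. We take $C=88$ and allow any fixed $\xi\in(0,1)$.

**Assumption 1**

- *A1. $\tau_K\gtrsim r\log r$, meaning $\tau_K\ge c\,r\log r$ for a sufficiently large constant $c$ which depends only on the constant $\xi$.*
- *A2. $r=n\le p$.*

**Theorem 1 (HMM, Theorem 2)** *Let the $f_i$ be convex and let Assumption 1 hold. With probability at least $1-K\zeta$,*

$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le\frac{\sqrt K\rho}{1-2\rho}\left(1+\frac{\sigma}{d_{\min}}\left(2+\frac{\sigma\tau_K+\sigma\tau_K^2}{d_{\min}}\right)\right)\|\boldsymbol\beta^*\|, \tag{3}
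$$

*where, for arbitrary $c_1,c_2>0$,*

$$
\rho=C\sqrt{\frac{r\log(2r/\xi)}{\tau_K}},\qquad \zeta=3c_1r^{-c_2}+2\xi+2pe^{-r}+e^{-(\tau+\tau_K)/16}.
$$

### 4.2 A sharper bound

Theorem 1 follows from the next statement by comparing constants.

**Theorem 2** *Suppose that $r=n$, let $\xi\in(0,1)$, and put*

$$
\eta=11\sqrt{\frac{n\log(2n/\xi)}{s}},\qquad \nu=\frac{\tau_K\sigma^2}{d_{\min}^2},\qquad \omega=\eta+3\nu .
$$

*If $\eta\le1/2$, then with probability at least $1-2K\xi-2pe^{-n}$, simultaneously for all convex $f_i$ and all $\lambda>0$,*

$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le2\omega\min\{2+2\omega,\sqrt K\}\,\|\boldsymbol\beta^*\|. \tag{4}
$$

*Proof strategy.* (See §A and §B for the proof.) Each column of $\mathbf Z_k$ is a fixed linear image of a vector in $\mathbb R^{2n}$, half of which carries the signal and half the noise. These vectors are sampled from an isotropic family. The matrix Chernoff inequality therefore gives

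$$
(1-\eta)\mathbf X_k\mathbf X_k^\top\preceq\mathbf Z_k\mathbf Z_k^\top\preceq(1+\eta)\left(\mathbf X_k\mathbf X_k^\top+s\sigma^2\mathbf I\right). \tag{5}
$$

Adding these inequalities bounds every local kernel from both sides, and strong convexity turns this into a bound on the dual solutions. To combine the parties, we compare each with a fictitious party that sees all $K$ messages and no raw features. $\square$

**Discussion.** The cross terms between signal and noise never have to be estimated, and the lower bound in (5) holds at every noise level. HMM obtain their lower bound by keeping the coordinates in which a noise vector is positive. That step rests on $\sum_i(w_i+m_i)^2\ge\sum_iw_i^2\mathbb I_{\{m_i>0\}}$ (their Eq. (13)), which is not valid in general, as $m=-w$ shows. Inequality (5) removes the need for it.

For $\omega\le1$, the relative error in (4) is at most $8\eta+24\nu$. The first summand equals $\sqrt{K-1}\,\rho$ and matches the projection term of (3). The second improves on the noise term of (3) by a factor of order at least $\sqrt{K\tau_Kr\log(2r/\xi)}$.

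The proof also covers a $\xi$ that varies with the problem. Under A2 it gives (3), with $C=88$ and for every $K$ and $\xi$, provided that

$$
\rho<1/2\qquad\text{and}\qquad\sqrt{K-1}\,\rho\le4. \tag{6}
$$

The first condition makes the right side of (3) meaningful. The second holds whenever (3) promises anything better than the estimate $\widehat{\boldsymbol\beta}=\mathbf 0$. We show in §C that it cannot be omitted, and that the dependence of A1 on $\xi$ is unavoidable.

## 5. Related work

**Distributed estimation with random projections.** The closest work is HMM, which builds on LOCO and DUAL-LOCO (Heinze et al., 2014, 2016). We know of no other proof of Theorem 1. We share with HMM the comparison of dual optimality conditions in whitened coordinates, which is due to Zhang et al. (2014) and is reproved in Lemma 4. Embedding each block separately is the baseline discussed by Srinivasa et al. (2020), who show that incoherent data allow smaller blocks. Our use of a fictitious party resembles leave-one-out stability arguments (Bousquet and Elisseeff, 2002).

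**Privacy noise as regularization.** HMM already observe that the noise acts like a ridge penalty. Viewing a private sketch as a sketch of data augmented by a multiple of the identity is standard for Gaussian sketches (Sheffet, 2015; Lev et al., 2025). It also appears for sparse and fast sketches (Das and Dasgupta, 2025; Lev et al., 2026). Lemma 3 applies this view to the messages of PrIDE. Auddy et al. (2026) study minimax rates for private vertical regression with random design, a different question from the one treated here.

**Concentration.** Flattening with random signs and then sampling goes back to Ailon and Chazelle (2009), and its analysis by matrix Chernoff bounds to Tropp (2011). We bound the lengths of the sampled vectors by Gaussian averaging, as in Hsu et al. (2012). The passage from Bernoulli samples to samples of fixed size follows Candès et al. (2006).

## 6. Conclusions and further work

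The guarantee for PrIDE follows from one spectral estimate per message and the stability of a strongly convex minimizer. Assumption A2 is used to whiten by $\mathbf X\mathbf X^\top$. For smooth losses one could whiten by a regularized kernel instead. This may lead to a bound in terms of an effective rank, as the experiments of HMM suggest, but we have not proved one.

## References

N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 39(1), 2009.

A. Auddy, T. T. Cai, and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

E. Candès, J. Romberg, and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory*, 52(2), 2006.

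S. Das and A. Dasgupta. Private sparse sketches for linear regression. arXiv:2511.07365, 2025.

C. Heinze, B. McWilliams, N. Meinshausen, and G. Krummenacher. LOCO: Distributing ridge regression with random projections. arXiv:1406.3469, 2014.

C. Heinze, B. McWilliams, and N. Meinshausen. DUAL-LOCO: Distributing statistical estimation using random projections. In *AISTATS*, 2016.

C. Heinze-Deml, B. McWilliams, and N. Meinshausen. Preserving differential privacy between features in distributed estimation. arXiv preprint, March 2017. Journal version in *Stat*, 7(1), 2018. Our references are to the preprint.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, 2012.

K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.*, 39(4), 1968.

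O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, and A. C. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.

O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, and A. C. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600, 2026.

O. Sheffet. Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056, 2015.

R. S. Srinivasa, M. A. Davenport, and J. Romberg. Localized sketching for matrix multiplication and ridge regression. arXiv:2003.09097, 2020.

J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 3, 2011.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu. Random projections for classification: a recovery approach. *IEEE Trans. Inf. Theory*, 60(11), 2014.

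# Supplementary Information

## Appendix A. Proofs

We prove Theorem 2 and then deduce Theorem 1. The lemmas are proved in §B.

**Proof of Theorem 2.** By Lemma 3 and a union bound, (5) holds for all $k$ with the stated probability. Fix such an outcome.

Let $\mathbf G=\mathbf X\mathbf X^\top\succeq d_{\min}^2\mathbf I$ and $\mathbf V_k=\mathbf X_k^\top\mathbf G^{-1/2}$, so that $\sum_k\mathbf V_k^\top\mathbf V_k=\mathbf I$. Define

$$
\boldsymbol\Delta_k=\mathbf G^{-1/2}\left(\mathbf Z_k\mathbf Z_k^\top-\mathbf X_k\mathbf X_k^\top\right)\mathbf G^{-1/2},\qquad \mathbf M_0=\mathbf I+\sum_{l=1}^K\boldsymbol\Delta_l,\qquad\mathbf M_k=\mathbf M_0-\boldsymbol\Delta_k .
$$

Thus $\mathbf M_k=\mathbf G^{-1/2}\bar{\mathbf X}_k\bar{\mathbf X}_k^\top\mathbf G^{-1/2}$ is the whitened kernel of party $k$, and $\mathbf M_0$ is that of the fictitious party. Since $(1+\eta)s\le3\tau_K/K$, inequality (5) gives

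$$
-\eta\mathbf V_k^\top\mathbf V_k\preceq\boldsymbol\Delta_k\preceq\eta\mathbf V_k^\top\mathbf V_k+\frac{3\nu}{K}\mathbf I .
$$

Summing, we obtain

$$
\mathbf M_k\succeq\tfrac12\mathbf I\quad(0\le k\le K),\qquad\Big\|\sum_{l=1}^K\theta_l\boldsymbol\Delta_l\Big\|\le\omega\quad\text{for all }\theta\in[-1,1]^K. \tag{7}
$$

Substitute $\boldsymbol\alpha=-n\lambda\mathbf G^{-1/2}\gamma$ in (2) and divide by $n\lambda$. The objective becomes $\Phi(\gamma)+\frac12\gamma^\top\mathbf M_k\gamma$, where $\Phi$ is closed, proper and convex and does not depend on $k$. Let $\gamma_k$ be its minimizer for $0\le k\le K$, and let $\gamma^*$ be the minimizer with $\mathbf I$ in place of $\mathbf M_k$. Then

$$
\widehat{\boldsymbol\beta}_k=\mathbf V_k\gamma_k,\qquad\boldsymbol\beta_k^*=\mathbf V_k\gamma^*,\qquad\|\boldsymbol\beta^*\|=\|\gamma^*\|.
$$

Lemma 4 and (7) give

$$
\|\gamma_k-\gamma^*\|\le2\omega\|\gamma^*\|\qquad(0\le k\le K). \tag{8}
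$$

As $\|\mathbf V_k\|\le1$, this proves the bound $2\omega\sqrt K\|\boldsymbol\beta^*\|$.

For the other bound, apply Lemma 4 to $\mathbf M_k$ and $\mathbf M_0$. Averaging over uniform $\theta\in\{\pm1\}^K$ and using (7),

$$
\sum_{k=1}^K\|\gamma_k-\gamma_0\|^2\le4\sum_{k=1}^K\|\boldsymbol\Delta_k\gamma_0\|^2=4\,\mathbb E_\theta\Big\|\sum_{k=1}^K\theta_k\boldsymbol\Delta_k\gamma_0\Big\|^2\le4\omega^2\|\gamma_0\|^2 .
$$

Now write $\widehat{\boldsymbol\beta}_k-\boldsymbol\beta_k^*=\mathbf V_k(\gamma_0-\gamma^*)+\mathbf V_k(\gamma_k-\gamma_0)$. The first summands stack to a vector of length exactly $\|\gamma_0-\gamma^*\|$. By the triangle inequality and (8) for $k=0$,

$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le\|\gamma_0-\gamma^*\|+2\omega\|\gamma_0\|\le2\omega(2+2\omega)\|\boldsymbol\beta^*\|.\qquad\blacksquare
$$

**Proof of Theorem 1.** There is nothing to prove unless $K\zeta<1$, in which case $K<1/(2\xi)$ and $r\ge2$. Then A1 gives $\rho^2\le88^2\log_2(4/\xi)/c$. Hence (6) holds once $c$ is large in terms of $\xi$.

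From here on we use only A2 and (6). Since $8\eta=\sqrt{K-1}\,\rho\le4$, Theorem 2 applies, and its failure probability is at most $K\zeta$. If $\omega\le1$, the factor in (4) is at most $8\eta+24\nu$. If $\omega>1$, then $\eta\le3\nu$ and the factor is at most $12\sqrt K\nu$. Because $\rho\tau_K\ge88\sqrt{\log2}>24$, both are at most

$$
\sqrt K\rho\,(1+\tau_K\nu)=\sqrt K\rho\left(1+\frac{\sigma^2\tau_K^2}{d_{\min}^2}\right),
$$

which is no larger than the factor in (3). $\blacksquare$

## Appendix B. Supporting results

**Lemma 3 (One message)** *Let $\eta\le1/2$ be as in Theorem 2. For each $k$, inequality (5) holds with probability at least $1-2\xi-2\tau e^{-n}$.*

**Proof** The hypothesis forces $n\le s\le\tau$, so we can write $\mathbf X_k=\mathbf L\mathbf Q^\top$ with $\mathbf Q\in\mathbb R^{\tau\times n}$ and $\mathbf Q^\top\mathbf Q=\mathbf I$. Put $q_i=\mathbf Q^\top\mathbf Dh_i$, so that $\sum_iq_iq_i^\top=\tau\mathbf I$. Draw $g_1,\dots,g_\tau\sim\mathcal N(0,\mathbf I_n)$ independently of each other and of $(\mathbf D,T)$. We may take the columns of $\mathbf Z_k$ to be

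$$
s^{-1/2}\mathbf Lq_i+\sigma_kg_i,\qquad i\in T.
$$

Each $y\in\{q_i,g_i\}$ satisfies $\mathbb Ee^{u^\top y}\le e^{\|u\|^2/2}$ for all $u$. For $q_i$ this follows from $\cosh t\le e^{t^2/2}$. Averaging over $u\sim\mathcal N(0,\mathbf I/2)$ gives $\mathbb Ee^{\|y\|^2/4}\le2^{n/2}$, so $\mathbb P(\|y\|^2>6n)\le e^{-n}$ by Markov's inequality. Except with probability $2\tau e^{-n}$, all these vectors therefore have squared length at most $6n$.

Let $\bar g_i=g_i\mathbb I_{\{\|g_i\|^2\le6n\}}$. By rotation invariance it is centered with covariance $\kappa\mathbf I$. Moreover $1/2\le\kappa\le1$, since

$$
0\le n(1-\kappa)\le\frac{\mathbb E\|g_i\|^4}{6n}=\frac{n+2}{6}\le\frac n2 .
$$

Fix any $\mathbf D$ for which all $\|q_i\|^2\le6n$. The vectors $v_i=(q_i,\kappa^{-1/2}\bar g_i)\in\mathbb R^{2n}$ are then independent, with $\|v_i\|^2\le18n$ and $\sum_i\mathbb Ev_iv_i^\top=\tau\mathbf I$. By Lemma 5, the matrix $\mathbf S=s^{-1}\sum_{i\in T}v_iv_i^\top$ satisfies $\|\mathbf S-\mathbf I\|\le\eta$ except with probability at most

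$$
8n\,e^{-\eta^2s/(54n)}\le8n\left(\frac{\xi}{2n}\right)^2\le2\xi .
$$

Set $\mathbf F=[\mathbf L,\ \sigma_k\sqrt{\kappa s}\,\mathbf I]$. When no $g_i$ is truncated,

$$
\mathbf Z_k\mathbf Z_k^\top=\mathbf F\mathbf S\mathbf F^\top,\qquad\mathbf F\mathbf F^\top=\mathbf X_k\mathbf X_k^\top+\kappa s\sigma_k^2\mathbf I,
$$

and (5) follows. $\blacksquare$

**Lemma 4 (Stability; cf. Zhang et al., 2014)** *Let $\Phi$ be closed, proper and convex, and let $\mathbf M,\mathbf M'\succeq\frac12\mathbf I$. The minimizers $\gamma$ of $\Phi(x)+\frac12x^\top\mathbf Mx$ and $\gamma'$ of $\Phi(x)+\frac12x^\top\mathbf M'x$ satisfy $\|\gamma-\gamma'\|\le2\|(\mathbf M-\mathbf M')\gamma'\|$.*

**Proof** The minimizers exist and are unique by strong convexity. They satisfy $-\mathbf M\gamma\in\partial\Phi(\gamma)$ and $-\mathbf M'\gamma'\in\partial\Phi(\gamma')$. With $u=\gamma-\gamma'$, adding the two subgradient inequalities gives $u^\top(\mathbf M\gamma-\mathbf M'\gamma')\le0$. Hence $\frac12\|u\|^2\le u^\top\mathbf Mu\le u^\top(\mathbf M'-\mathbf M)\gamma'$, and Cauchy–Schwarz finishes the proof. $\blacksquare$

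The last lemma uses our two quoted results.

- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $\mathbf Y$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, with $\mathbb E\mathbf Y=s\mathbf I$, and let $0\le\eta\le1$. Each of the events $\lambda_{\min}(\mathbf Y)<(1-\eta)s$ and $\lambda_{\max}(\mathbf Y)>(1+\eta)s$ has probability at most $me^{-\eta^2s/(3R)}$.
- **Binomial median** (Jogdeo and Samuels, 1968). A binomial variable $N$ with integer mean $s$ satisfies $\mathbb P(N\le s)\ge\frac12$ and $\mathbb P(N\ge s)\ge\frac12$.

**Lemma 5 (Chernoff bound for a sample of fixed size)** *Let $v_1,\dots,v_\tau\in\mathbb R^m$ be independent, with $\|v_i\|^2\le R$ and $\sum_i\mathbb Ev_iv_i^\top=\tau\mathbf I$. For an independent uniform $s$-subset $T$ and $0\le\eta\le1$,*

$$
\mathbb P\Big(\Big\|\frac1s\sum_{i\in T}v_iv_i^\top-\mathbf I\Big\|>\eta\Big)\le4m\,e^{-\eta^2s/(3R)} .
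$$

**Proof** Order the indices uniformly at random, and let $\mathbf Y_j$ be the sum of the first $j$ matrices $v_iv_i^\top$. We must control $\mathbf Y_s$. For an independent $N\sim\mathrm{Bin}(\tau,s/\tau)$, the sum $\mathbf Y_N$ includes each index independently with probability $s/\tau$, so matrix Chernoff applies to it. We have $\mathbf Y_N\preceq\mathbf Y_s$ if $N\le s$, and $\mathbf Y_N\succeq\mathbf Y_s$ if $N\ge s$. Each of these two events has probability at least $1/2$ and is independent of $\mathbf Y_s$. So each tail probability for $\mathbf Y_s$ is at most twice the corresponding one for $\mathbf Y_N$. $\blacksquare$

## Appendix C. Dependence of Assumption A1 on $\xi$

This appendix is not used in the proof. It shows that Theorem 1 would be false if both $C$ and the constant in A1 were required to be independent of $\xi$. The example exploits the familiar instability of interpolation with a square random matrix.

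**Proposition 6** *Fix any $C,c_1,c_2>0$. There are least-squares problems with $r=n\to\infty$ and $\xi=1/n$ for which $\tau_K/(r\log r)\to\infty$, $\rho\to0$ and $K\zeta\to0$, but (3) fails with probability tending to one.*

**Proof** Let $n=\tau=2s$ be a power of two, let $K=\lceil\log^2n\rceil$, and take $f_i(u)=\frac12(y_i-u)^2$ with response $Y=e_1$. The three limits hold. Let $\mathbf X_1$ be a uniformly random orthogonal matrix, and let

$$
\mathbf X_k=\begin{bmatrix}\mathbf 0&\mathbf 0\\ \mathbf I_s&\mathbf I_s\end{bmatrix}\qquad(k\ge2).
$$

All columns have unit length, and $\mathbf G=\operatorname{diag}(\mathbf I_s,(2K-1)\mathbf I_s)$. The solutions are

$$
\boldsymbol\beta^*=\mathbf X^\top(\mathbf G+n\lambda\mathbf I)^{-1}Y,\qquad\widehat{\boldsymbol\beta}_2=\mathbf X_2^\top(\bar{\mathbf X}_2\bar{\mathbf X}_2^\top+n\lambda\mathbf I)^{-1}Y .
$$

First evaluate these formulas at $\lambda=\sigma=0$. Then $\|\boldsymbol\beta^*\|=1$ and $\boldsymbol\beta_2^*=\mathbf 0$, and the right side of (3) is $O(\sqrt{\log n})$. Since $\|\boldsymbol\Pi_k\|^2=2$,

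$$
\bar{\mathbf X}_2\bar{\mathbf X}_2^\top=\mathbf Z_1\mathbf Z_1^\top+\operatorname{diag}(\mathbf 0,\mathbf A),\qquad2\mathbf I\preceq\mathbf A\preceq4K\mathbf I .
$$

The range of $\mathbf Z_1$ is a uniformly random $s$-dimensional subspace. It has the law of the range of $\left[\begin{smallmatrix}\boldsymbol\Gamma_1\\ \boldsymbol\Gamma_2\end{smallmatrix}\right]$, where $\boldsymbol\Gamma_1,\boldsymbol\Gamma_2$ are independent standard Gaussian $s\times s$ matrices. In particular, $\bar{\mathbf X}_2\bar{\mathbf X}_2^\top$ is almost surely invertible.

Let $a$ be the lower half of $(\bar{\mathbf X}_2\bar{\mathbf X}_2^\top)^{-1}Y$. Then $\widehat{\boldsymbol\beta}_2=(a,a)$, and $Y-(\mathbf 0,\mathbf Aa)$ lies in the range of $\mathbf Z_1$. Thus $\|\mathbf Aa\|$ has the law of $\|\boldsymbol\Gamma_2\boldsymbol\Gamma_1^{-1}e_1\|$. The reciprocal of $\|\boldsymbol\Gamma_1^{-1}e_1\|$ is the distance from the first row of $\boldsymbol\Gamma_1$ to the span of the other rows. So $\|\mathbf Aa\|$ is distributed as a ratio $\chi_s/\chi_1$ of independent chi variables. With probability tending to one,

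$$
\|\widehat{\boldsymbol\beta}_2-\boldsymbol\beta_2^*\|\ge\frac{\|\mathbf Aa\|}{4K}\ge\frac{n^{1/3}}{4K},
$$

which exceeds the right side of (3) for large $n$.

By Fubini's theorem, the same holds for some fixed $\mathbf X_1$ for each $n$. Finally, write each $\mathbf W_k$ as $\sigma$ times a standard Gaussian matrix. Both $\|\widehat{\boldsymbol\beta}_2-\boldsymbol\beta_2^*\|$ and the right side of (3) are then almost surely continuous at $(\lambda,\sigma)=(0,0)$. The violation therefore persists for sufficiently small positive $\lambda$ and $\sigma$, chosen for each $n$. $\blacksquare$
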